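\documentclass[12pt,a4paper,headings=small,oneside]{scrartcl}

\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage{bbm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\Fb}{\bar{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The gamma tail plot beyond the sample maximum: limit curves and detection of gamma tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
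Iwashita and Klar [A gamma tail statistic and its asymptotics, arXiv:2306.07577] look for gamma tails by plotting $\hat g_n(d)$, the mean of $|X_i-X_j|/(X_i+X_j)$ over all pairs with $X_i+X_j>d$. We study this plot between the sample maximum and twice the sample maximum, where $\hat g_n$ is inconsistent even for gamma data. For an arbitrary distribution on $(0,\infty)$ with unbounded support, we prove the following. If this part of the plot converges, locally uniformly in probability, to a continuous nonrandom curve, then the curve belongs to an explicit family indexed by $\alpha\in[-\infty,\infty]$. A finite $\alpha$ forces the tail to be of the form $x^{\alpha-1}\ell(x)e^{-\beta x}$, with $\ell$ slowly varying, in an integrated sense. For eventually log-concave or log-convex densities, this gives a characterization of gamma tails of every real shape. The shapes $\alpha\le0$ are included, although the limit of the population function does not separate them from heavy tails. For gamma tails, we also show that the fluctuations are $1$-stable and of order $1/\log n$. Finally, we give an estimator of $\alpha$ which needs no choice of threshold and attains the minimax rate under a polynomial bound on the remainder term.
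\end{abstract}

\section{Introduction} \label{sec1}

Let $X,X_1,X_2,\ldots$ be independent positive random variables with distribution function $F$, and suppose that $\Fb(x)=1-F(x)>0$ for all $x$. Any further assumption on $F$ will be stated where it is used. Put $S=X_1+X_2$ and $R=(X_1-X_2)/S$. In order to tell log-concave from heavy tails, \cite{AL:2017} considered
\[
g(d)=\Ex\big[\,|R|\;\big|\;S>d\,\big].
\]
\cite{IK:2023} observed that, for a gamma distribution with shape $\alpha$, this function equals a constant $c(\alpha)$. They estimated it by
\[
\hat g_n(d)=\frac{\sum_{i<j}|R_{ij}|\,\ind(X_i+X_j>d)}{\sum_{i<j}\ind(X_i+X_j>d)},
\qquad R_{ij}=\frac{X_i-X_j}{X_i+X_j},
\]
proved asymptotic normality for fixed $d$, and read a flat plot of $\hat g_n$ as the sign of a gamma tail. A related plot for Pareto tails is due to \cite{KL:2023}.

Such a reading calls for a converse theorem, which leads from the shape of the plot to the tail of $F$. There are two obstacles. First, the theorem of \cite{LU:1955} requires $R$ and $S$ to be independent, whereas $g$ records only one conditional mean. Proposition 1 of \cite{IK:2023} states that a constant $g$ characterizes the gamma distribution, but its proof treats these two conditions as equivalent, and we do not use it. Second, some light tails obey the principle of a single big jump \citep{LE:2015}. Indeed, $g(d)\to1$ whenever $\Fb(x)\sim Cx^{\alpha-1}e^{-\beta x}$ with $\alpha\le0$. Thus the inverse Gaussian distribution has the same limit as a heavy-tailed Weibull distribution.

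We show that both obstacles disappear if one looks at the empirical plot instead of $g$. Let $M_n=\max(X_1,\ldots,X_n)$. For $d>M_n$, every pair that enters $\hat g_n(d)$ satisfies $|R_{ij}|<2M_n/d-1$. So the sample truncates the conditional law of $R$, and the truncation point sweeps through $(0,1)$ as $d$ moves from $M_n$ to $2M_n$. This makes $\hat g_n(d)$ inconsistent for $g(d)$ under a gamma distribution. But it also means that the plot displays all truncated means of $|R|$, and these determine its law.

The main result is Theorem \ref{main} in Sec.~\ref{sec2}. It lists all continuous nonrandom curves to which this part of the plot can converge locally uniformly. Apart from two extreme curves, each of them implies a gamma tail in an integrated sense. No density, moment or monotonicity condition is imposed on $F$.

The closest earlier converse results known to us concern exponential families. \cite{BKR:1999} showed that nondegenerate affine limits of exponentially tilted laws are normal or of gamma type. Such limits are probability laws and have positive shape. To reach all real shapes, we tilt only locally and prove a version of Lukacs' theorem for measures on an interval. The replacement of a mean by a truncated mean, and the appearance of a $1$-stable law at a critical point, are familiar from the random energy model \citep{DE:1981,BBM:2005}. For gamma tails, the whole range $M_n<d<2M_n$ turns out to be critical.

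In Sec.~\ref{sec3}, we compare $\hat g_n$ with population quantities and derive its limit and its fluctuations for gamma tails. Sec.~\ref{sec4} contains the proof of the converse statements. In Sec.~\ref{sec5}, we construct an estimator of the shape and show that its rate is optimal when the remainder term decays polynomially.

\section{Limit curves of the plot} \label{sec2}

We parametrize the thresholds between $M_n$ and $2M_n$ by the truncation point, and put
\[
G_n(\rho)=\hat g_n\Big(\frac{2M_n}{1+\rho}\Big),\qquad 0<\rho<1 .
\]
This is defined if at least one pair exceeds the threshold, and then $0\le G_n(\rho)\le\rho$. We say that $F$ has the {\em limit curve} $\psi$ if $\psi$ is a continuous function on $(0,1)$ and
\[
P\Big(G_n\text{ is defined on }C\text{ and }\sup_{\rho\in C}|G_n(\rho)-\psi(\rho)|\le\eps\Big)\to1
\]
for every compact $C\subset(0,1)$ and every $\eps>0$. For real $\alpha$, let
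\[
w_\alpha(\rho)=\int_0^\rho(1-r^2)^{\alpha-1}dr,\qquad
\psi_\alpha(\rho)=\frac{\int_0^\rho r(1-r^2)^{\alpha-1}dr}{w_\alpha(\rho)}
=\rho-\frac{\int_0^\rho w_\alpha(v)\,dv}{w_\alpha(\rho)} .
\]
These curves decrease strictly in $\alpha$, from $\psi_{-\infty}(\rho)=\rho$ to $\psi_\infty(\rho)=0$. For $\alpha>0$, one has $\psi_\alpha(1-)=c(\alpha)$.

We say that $F$ has a {\em gamma tail} with shape $\alpha\in\mathbb{R}$ and rate $\beta>0$ if
\begin{align}\label{tail}
\Fb(x)=x^{\alpha-1}\ell(x)e^{-\beta x}
\end{align}
with a slowly varying function $\ell$. Write $U_\theta(B)=\int_Be^{\theta x}F(dx)$. The integrated form of (\ref{tail}) is
\begin{align}\label{inttail}
\lim_{x\to\infty}\frac{U_\beta((x,cx])}{U_\beta((x,2x])}
=\frac{\int_1^cy^{\alpha-1}dy}{\int_1^2y^{\alpha-1}dy}\qquad\text{for all }c>1 .
\end{align}

\begin{theorem}\label{main}
Let $F$ be any distribution on $(0,\infty)$ with unbounded support.
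\begin{enumerate}
\item[a)] If $F$ has a limit curve, then this curve is $\psi_\alpha$ for some $\alpha\in[-\infty,\infty]$.
\item[b)] If $F$ has the limit curve $\psi_\alpha$ with $\alpha$ finite, then (\ref{inttail}) holds for some $\beta\in(0,\infty)$.
\item[c)] If $F$ has a limit curve other than $\psi_{-\infty}$, then $\Ex e^{tX}<\infty$ for some $t>0$.
\item[d)] If $F$ has a gamma tail with shape $\alpha\in\mathbb{R}$, then it has the limit curve $\psi_\alpha$.
\end{enumerate}
\end{theorem}

Part d) is proved in Sec.~\ref{sec3-2}, and the other parts in Sec.~\ref{sec4}. In the class for which $g$ was designed, they combine to an equivalence.

\begin{corollary}\label{cor}
Assume that $F$ has an eventually log-concave or eventually log-convex density $f$, and let $\alpha\in\mathbb{R}$. Then $F$ has the limit curve $\psi_\alpha$ if and only if it has a gamma tail with shape $\alpha$.
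\end{corollary}

\begin{proof}
Only the step from (\ref{inttail}) to (\ref{tail}) is missing. The function $u(x)=e^{\beta x}f(x)$ is eventually log-concave or log-convex, and hence eventually monotone. By (\ref{inttail}), the integrals of the monotone functions $y\mapsto xu(xy)/U_\beta((x,2x])$ over bounded subintervals of $(1,\infty)$ converge to those of a positive multiple of $y^{\alpha-1}$. Therefore these functions converge pointwise, and $u$ is regularly varying with index $\alpha-1$. By Potter's bounds and dominated convergence, $\Fb(x)\sim f(x)/\beta$.
\end{proof}

Here and below, the uniform convergence theorem and Potter's bounds for regularly varying functions are used as in \citet[Theorems 1.5.2 and 1.5.6]{BGT:1987}.

\begin{remark}
By part d), the plot must decline beyond $M_n$ if the gamma model is true. Such a decline is therefore no evidence against the model. Note also that Theorem \ref{main} is a statement about the empirical plot. It does not say whether the single condition $g(d)\to c(\alpha)$ implies (\ref{inttail}).
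\end{remark}

\section{Asymptotic behaviour of \texorpdfstring{\boldmath $\hat g_n(d)$}{the estimator} beyond the maximum} \label{sec3}

\subsection{Comparison with the population} \label{sec3-1}

In this subsection, $\Fb$ is {\em rapidly varying}, that is, $\Fb(cx)/\Fb(x)\to0$ for every $c>1$. Put $b_n=\inf\{x:\Fb(x)\le1/n\}$. Then $n\Fb(cb_n)$ tends to $\infty$ for $c<1$ and to $0$ for $c>1$. Consequently, $b_{n+1}/b_n\to1$, and $M_n/b_n\to1$ in probability \citep{GN:1943}. For $0\le\rho\le1$, define
\[
A_d(\rho)=\big\{(x,y):x+y>d,\ x\wedge y>(1-\rho)d/2\big\},\qquad
W_d(\rho)=P\big((X_1,X_2)\in A_d(\rho)\big).
\]
Let $\hat W_d(\rho)$ be the proportion of the pairs $(X_i,X_j)$, $i<j\le n$, that lie in $A_d(\rho)$. In particular, $\hat W_d(1)$ is the proportion of pairs with sum greater than $d$.

\begin{lemma}\label{over}
For every $\eps>0$, as $d\to\infty$ and uniformly in $\rho\in[0,1]$,
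\[
P\big((X_1,X_2)\in A_d(\rho),\ S>(1+\eps)d\big)=o\big(W_d(\rho)\big).
\]
\end{lemma}

\begin{proof}
Put $l=(1-\rho)d/2$ and $z(y)=\max(d-y,d/2)\in[d/2,d]$. If the event occurs and $X_1\ge X_2$, then $X_2>l$ and $X_1>(1+\eps/2)z(X_2)$. Hence its probability is at most
\[
2\int_{(l,\infty)}\Fb\big((1+\eps/2)z(y)\big)F(dy)=o(1)\int_{(l,\infty)}\Fb(z(y))\,F(dy).
\]
The last integral does not exceed $W_d(\rho)$.
\end{proof}

Let $F_n$ be the empirical distribution function, and put $D_n=\sup_x\Fb_n(x)/\Fb(x)$. The process $x\mapsto\Fb_n(x)/\Fb(x)$ is a martingale with mean 1 and variance at most $1/(n\Fb(x))$. Doob's inequalities give the classical bounds \citep{DA:1945,WE:1978}
\begin{align}\label{doob}
P(D_n\ge t)\le\frac1t,\qquad\quad
\sup_{x\le cb_n}\Big|\frac{\Fb_n(x)}{\Fb(x)}-1\Big|=o_P(1)\quad\text{for }c<1 .
\end{align}

\begin{proposition}\label{approx}
Let $C\subset(0,1)$ be compact, let $0<2\eps<\operatorname{dist}(C,\{0,1\})$, and let $\delta_n\to0$. The following holds uniformly in all $\rho\in C$ and $d$ with $|2b_n/d-1-\rho|\le\delta_n$. With probability tending to one, $\hat g_n(d)$ is defined, and
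\begin{gather}
\Big|\rho-\hat g_n(d)-\frac1{\hat W_d(1)}\int_0^{\rho-\eps}W_d(v)\,dv\Big|\le2\eps+o_P(1), \label{ap1}\\
-o_P(1)\le\frac{\hat W_d(1)}{W_d(\rho-\eps)}-1\le2D_n^2\,\frac{W_d(\rho+\eps)-W_d(\rho-2\eps)}{W_d(\rho-\eps)}+o_P(1). \label{ap2}
\end{gather}
\end{proposition}

\begin{proof}
Call a set $A$ {\em increasing} if each of its nonempty horizontal and vertical sections is a ray $(z,\infty)$. For such a set, two applications of Fubini's theorem give $F_n\otimes F_n(A)\le D_n^2\,F\otimes F(A)$. So the proportion of pairs in $A$ is at most $2D_n^2\,F\otimes F(A)$.

For $v\le\rho-\eps$, the set $A_d(v)$ is increasing, and its nonempty sections start at points $z\le(1+v)d/2\le cb_n$, where $c<1$ is fixed. The same argument and (\ref{doob}) give $F_n\otimes F_n(A_d(v))=(1+o_P(1))W_d(v)$. Among the $n^2$ ordered pairs, $A_d(v)$ contains $N=n\Fb_n(d/2)$ diagonal pairs and at least $N(N-1)$ others, and $N\to\infty$ in probability. Therefore,
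\begin{align}\label{ratio}
\hat W_d(v)=(1+o_P(1))\,W_d(v),\qquad0\le v\le\rho-\eps .
\end{align}
This shows that $\hat g_n(d)$ is defined, and it proves the lower bound in (\ref{ap2}).

With probability tending to one, $M_n\le(1+\rho+\eps)d/2$. Then every pair with sum greater than $d$ lies in $A_d(\rho+\eps)$. If such a pair is not in $A_d(\rho-\eps)$, it belongs to the increasing set
\[
E=A_d(\rho+\eps)\cap\{x\vee y>(1+\rho-\eps)d/2\}.
\]
On $E\cap A_d(\rho-2\eps)$, we have $x+y>(1+\eps/2)d$. By Lemma \ref{over},
\[
F\otimes F(E)\le W_d(\rho+\eps)-W_d(\rho-2\eps)+o\big(W_d(\rho-2\eps)\big),
\]
and the upper bound in (\ref{ap2}) follows.

The pairs with sum greater than $(1+\eps)d$ lie in the increasing set $A_d(\rho-\eps)\cap\{x+y>(1+\eps)d\}$. By Lemma \ref{over} and (\ref{ratio}), their proportion is $o_P(\hat W_d(1))$. For a pair with sum in $(d,(1+\eps)d]$, put $V=(1-2(X_i\wedge X_j)/d)^+$. Then $0\le|R_{ij}|-V\le\eps$ and $V<\rho+\eps$. Hence,
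\[
\int_0^{\rho-\eps}\ind\big((X_i,X_j)\in A_d(v)\big)\,dv=(\rho-\eps-V)^+
\]
differs from $\rho-|R_{ij}|$ by at most $2\eps$. Averaging over the pairs and using (\ref{ratio}), we obtain (\ref{ap1}).
\end{proof}

\subsection{Distributions with a gamma tail} \label{sec3-2}

\begin{proof}[Proof of Theorem \ref{main} d)]
Under (\ref{tail}), $\Fb$ is rapidly varying. Fix $\rho\in(0,1)$, and put $l=(1-\rho)d/2$. Then
\[
W_d(\rho)=\int_{(l,d-l]}\Fb(d-y)\,F(dy)+\Fb(l)\Fb(d-l).
\]
For fixed $h>0$, we have $F((y,y+h])\sim(1-e^{-\beta h})\Fb(y)$. Moreover,
\begin{align}\label{prod}
\Fb(y)\Fb(d-y)\sim\Fb(d/2)^2(1-r^2)^{\alpha-1},\qquad y=(1+r)d/2,
\end{align}
locally uniformly in $|r|<1$. Split the integral into pieces of length $h$, and let first $d\to\infty$ and then $h\to0$. This yields
\begin{align}\label{Wasy}
W_d(\rho)\sim\beta d\,\Fb(d/2)^2\,w_\alpha(\rho).
\end{align}
By monotonicity, (\ref{Wasy}) holds locally uniformly in $\rho$. If $\delta_n\to0$ slowly enough, then with probability tending to one, Proposition \ref{approx} covers all thresholds $d=2M_n/(1+\rho)$ with $\rho\in C$. Insert (\ref{Wasy}) into (\ref{ap1}) and (\ref{ap2}). Since $D_n$ is tight and $w_\alpha$ is continuous, the assertion follows on letting $\eps\to0$.
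\end{proof}

\begin{example}\label{ex}
\begin{enumerate}
\item[a)] For the exponential distribution, $\psi_1(\rho)=\rho/2$. Thus $\hat g_n(d)$ is close to $M_n/d-1/2$ between $M_n$ and $2M_n$, although $g(d)=1/2$.
\item[b)] If $\alpha\le0$ in (\ref{tail}), then $w_\alpha(1-)=\infty$. By (\ref{Wasy}), $P(|R|\le\rho\mid S>d)\le W_d(\rho)/W_d(1)\to0$ for all $\rho<1$, so $g(d)\to1$. The limit curve nevertheless identifies $\alpha$. For the inverse Gaussian distribution, it is $\psi_{-1/2}(\rho)=(1-\sqrt{1-\rho^2})/\rho$.
\item[c)] For $\Fb(x)=\exp(-x^k)$, Laplace's method shows that, for $0<\rho<\rho'<1$, the ratio $W_d(\rho)/W_d(\rho')$ tends to 1 if $k>1$ and to 0 if $k<1$. By Proposition \ref{approx}, the limit curves are $\psi_\infty$ and $\psi_{-\infty}$, respectively. So all curves in Theorem \ref{main} a) occur.
\item[d)] For the geometric distribution on $\{1,2,\ldots\}$, $X_1$ is uniform given $S$. Hence $W_d(\rho)\sim\rho W_d(1)$, and the limit curve is $\psi_1$. Since (\ref{tail}) fails here, one cannot replace (\ref{inttail}) by (\ref{tail}) in Theorem \ref{main} b).
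\end{enumerate}
\end{example}

\subsection{Fluctuations} \label{sec3-3}

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. The compensated sum
\[
Z=\lim_{T\to\infty}\Big(\sum_{\Gamma_i<T}\frac1{\Gamma_i}-\log T\Big)
\]
has a totally skewed $1$-stable distribution. Write $g(d;b)=\Ex[\,|R|\mid S>d,\ X_1\vee X_2\le b\,]$.

\begin{theorem}\label{stable}
Let $F$ have a gamma tail with shape $\alpha\in\mathbb{R}$. For $\rho\in(0,1)$ and $d=2b_n/(1+\rho)$, we have $g(d;b_n)\to\psi_\alpha(\rho)$, and
\[
\log n\,\big(\hat g_n(d)-g(d;b_n)\big)\cd(1+\rho)\,\psi_\alpha'(\rho)\,Z .
\]
The convergence holds jointly for finitely many values of $\rho$, with the same $Z$.
\end{theorem}

In the proof, and again in Sec.~\ref{sec5}, we write $H_n(h)$ for the $U$-statistic with symmetric kernel $h$. The usual variance formula gives
\begin{align}\label{var}
\Var H_n(h)\le\frac4n\,\Ex\,h_1^2(X_1)+\frac4{n^2}\,\Ex\,h^2(X_1,X_2),\qquad h_1(x)=\Ex\,h(x,X_2).
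\end{align}

\begin{proof}[Proof of Theorem \ref{stable}]
By (\ref{tail}), $n\Fb(b_n+x/\beta)\to e^{-x}$ and $\beta b_n\sim\log n$. Put $e_n=\Fb(d-b_n)/n$. Then $n^2e_n$ grows like a positive power of $n$, and (\ref{prod}) and (\ref{Wasy}) give
\begin{align}\label{en}
\frac{2e_n}{W_d(\rho)}\sim\frac{(1+\rho)\,w_\alpha'(\rho)}{w_\alpha(\rho)\log n}.
\end{align}
The set $\{x+y>d,\ x\vee y\le b_n\}$ is contained in $A_d(\rho)$, and the difference has probability $O(e_n)$. So (\ref{Wasy}) and Lemma \ref{over} imply $g(d;b_n)\to\psi_\alpha(\rho)$.

Let $h(x,y)=\big(|x-y|/(x+y)-g(d;b_n)\big)\ind(x+y>d)$ and $\kappa=\rho-\psi_\alpha(\rho)$. Then $\hat g_n(d)-g(d;b_n)=H_n(h)/\hat W_d(1)$, and $\hat W_d(1)/W_d(\rho)\to1$ in probability by (\ref{ap2}). Since $\psi_\alpha'(\rho)=\kappa w_\alpha'(\rho)/w_\alpha(\rho)$, it suffices by (\ref{en}) to show that $H_n(h)/(2e_n)\cd\kappa Z$.

Fix $T>1$ and put $z=b_n-\beta^{-1}\log T$. Write $h=h^++h^-$, where $h^+=h\,\ind(x\vee y>z)$. By the Poisson limit theorem, the points $\exp(-\beta(X_i-b_n))$ with $X_i>z$ converge in distribution to the points $\Gamma_i<T$. By (\ref{doob}), each such $X_i$ has
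\[
(1+o_P(1))\,n\Fb(d-X_i)=(1+o_P(1))\,n^2e_n\exp(\beta(X_i-b_n))
\]
partners $X_j$ with $X_i+X_j>d$. By (\ref{doob}) and rapid variation, all but a vanishing fraction of them satisfy $|R_{ij}|=\rho+o_P(1)$. Only $O_P(1)$ pairs have both members above $z$. Therefore,
\[
\frac{H_n(h^+)}{2e_n}\cd\kappa\sum_{\Gamma_i<T}\frac1{\Gamma_i}.
\]
Since $h$ integrates to zero over $\{x\vee y\le b_n\}$, we get in the same way
\[
\Ex\,h^-(X_1,X_2)\sim-2\kappa\int_{(z,b_n]}\Fb(d-x)\,F(dx)\sim-2\kappa\,e_n\log T .
\]
Finally, $|h_1^-(x)|\le\Fb(d-x)\ind(d-z<x\le z)$. On this range, $\Fb(x)\Fb(d-x)=O(e_n)$ by (\ref{prod}). Summing over unit intervals, we obtain
\[
\Ex\,h_1^-(X_1)^2=O\Big(e_n\sum_{j\ge0}\Fb(d-z+j)\Big)=O\big(e_n\Fb(d-z)\big)=O(ne_n^2/T)
\]
as $n\to\infty$, with constants independent of $T$. Also, $\Ex\,h^-(X_1,X_2)^2\le W_d(\rho)=o(n^2e_n^2)$. By (\ref{var}), $\limsup_n\Var H_n(h^-)/e_n^2=O(1/T)$. Now let $T\to\infty$. The point process does not depend on $\rho$, which gives the joint convergence.
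\end{proof}

\section{Identification of the limit curves} \label{sec4}

Throughout this section, $F$ has a limit curve $\psi$, and nothing else is assumed. Clearly, $0\le\psi(\rho)\le\rho$.

\subsection{From the plot to the function \texorpdfstring{\boldmath $W_d$}{W}} \label{sec4-1}

\begin{lemma}\label{pop}
The tail $\Fb$ is rapidly varying, and the following holds as $d\to\infty$.
\begin{enumerate}
\item[a)] If $\psi(\rho)<\rho$, then $W_d(\rho+\eps)=O(W_d(\rho-\eps))$ for some $\eps>0$.
\item[b)] If $\psi(\rho)=\rho<1/2$, then $W_d(\rho/2)=o(W_d(2\rho))$.
\item[c)] If $\psi(\rho)<\rho$ on an interval $(0,\rho^*)$, then $W_d(\rho)/W_d(\rho^*/2)\to w(\rho)$ on this interval. Here $w$ is positive, continuous and nondecreasing, and
\begin{align}\label{ode}
\rho-\psi(\rho)=\frac1{w(\rho)}\int_0^\rho w(v)\,dv .
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
If $G_n(\rho)$ is defined, the second largest observation exceeds $M_n(1-\rho)/(1+\rho)$. So its ratio to $M_n$ tends to 1 in probability. Suppose that $\Fb(cx_k)\ge\eta\Fb(x_k)$ for some $c>1$, $\eta>0$ and $x_k\to\infty$, and take $n=\lceil1/\Fb(x_k)\rceil$. With probability at least $\eta/e+o(1)$, one observation exceeds $cx_k$ and no other exceeds $x_k$. This contradiction proves rapid variation.

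Given $\rho$, choose $n=n(d)$ such that $2b_n/d\to1+\rho$. This is possible because $b_{n+1}/b_n\to1$. Then $\hat g_n(d)=G_n(2M_n/d-1)\to\psi(\rho)$ in probability. Hence, (\ref{ap1}) holds with $\psi(\rho)$ in place of $\hat g_n(d)$. We evaluate (\ref{ap1}) and (\ref{ap2}) on the event $\{D_n\le2\}$, which has probability at least $1/2$. This yields deterministic inequalities.

a) Applied at the point $\rho+2\eps$, they give
\[
\rho+2\eps-\psi(\rho+2\eps)\le4\eps+\frac{W_d(\rho-\eps)}{W_d(\rho+\eps)}+o(1).
\]
For small $\eps$, the left-hand side exceeds $4\eps$ by continuity.

b) By (\ref{ap2}), $\hat W_d(1)\le(9+o_P(1))W_d(2\rho)$ on $\{D_n\le2\}$. Then (\ref{ap1}) gives
\[
(\rho/2-\eps)\,W_d(\rho/2)\le(18\eps+o(1))\,W_d(2\rho),
\]
and $\eps$ is arbitrarily small.

c) By a) and compactness, the ratio $W_d(\rho)/W_d(\rho^*/2)$ is bounded away from $0$ and $\infty$ for each $\rho\in(0,\rho^*)$. By Helly's theorem, every sequence of thresholds tending to infinity has a subsequence along which these ratios converge pointwise. The limit $w$ is positive and nondecreasing. Pass to the limit in (\ref{ap1}) and (\ref{ap2}), and then let $\eps\to0$. This gives (\ref{ode}) at all continuity points of $w$. So the monotone function $w$ agrees on a dense set with the continuous function $(\rho-\psi(\rho))^{-1}\int_0^\rho w$, and hence agrees with it everywhere. Now (\ref{ode}) is a linear differential equation for $\int_0^\rho w$. Together with $w(\rho^*/2)=1$, it determines $w$, so the limit does not depend on the subsequence.
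\end{proof}

\subsection{Local exponential tilting} \label{sec4-2}

The next step turns information about $W_d$ into information about a product measure. Fix $a\in(0,1)$, put $I=(1-a,1+a)$, and let $d_k\to\infty$ be any sequence. We use the coordinates $s=x+y$ and $r=(x-y)/(x+y)$, and note that $|r|<a$ on $I^2$.

By rapid variation, $F$ charges any fixed interval $d_k(c,c')$ with $0<c<c'$ once $k$ is large. Hence there is a real number $\theta_k$ such that the probability measure
\[
\mu_k(B)=U_{\theta_k}(d_kB)/U_{\theta_k}(d_kI),\qquad B\subset I,
\]
has mean 1. Passing to a subsequence, we may assume that $\mu_k$ converges weakly to a probability measure $\mu$ on $\bar I$, which has mean 1.

By Lemma \ref{over}, we can choose $\eps_k\to0$ so slowly that
\begin{align}\label{strip}
W_t(\rho)\sim P\big((X_1,X_2)\in A_t(\rho),\ S\le t+\eps_kd_k\big),
\end{align}
uniformly in $\rho\in[0,1]$ and $t\in2d_kI$. For a continuous function $\varphi\ge0$ with compact support in $2I$, define
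\[
L_k(\varphi,\rho)=\frac1{N_k}\int\varphi(t/d_k)\,e^{\theta_kt}\,W_t(\rho)\,dt,\qquad
N_k=d_k\,U_{\theta_k}(d_kI)^2\int_0^{\eps_k}e^{-\theta_kd_k\xi}d\xi .
\]
Call $(\varphi,\rho)$ {\em admissible} if the set $\{s\in\supp\varphi,\ |r|\le\rho\}$ is contained in $I^2$. For each $\varphi$, this is the case when $\rho$ is small.

\begin{lemma}\label{tilt}
For all $\varphi$ as above and all $\rho\in(0,1)$,
\begin{align}\label{low}
\liminf_k L_k(\varphi,\rho)\ge\int_{|r|<\rho}\varphi(s)\,d(\mu\otimes\mu).
\end{align}
If $(\varphi,\rho)$ is admissible, then also
\begin{align}\label{up}
\limsup_k L_k(\varphi,\rho)\le\int_{|r|\le\rho}\varphi(s)\,d(\mu\otimes\mu).
\end{align}
\end{lemma}

\begin{proof}
Insert (\ref{strip}) into the definition of $L_k$. Write $(X_1,X_2)=d_k(x,y)$, and substitute $t=d_k(s-\xi)$. Up to a factor $1+o(1)$, the pairs $(x,y)\in I^2$ contribute
\[
\Ex\big[\varphi(s-\xi)\,\ind\big(x\wedge y>(1-\rho)(s-\xi)/2\big)\big].
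\]
Here $(x,y)$ has the law $\mu_k\otimes\mu_k$, and $\xi$ is independent of it, with density proportional to $e^{-\theta_kd_k\xi}$ on $[0,\eps_k]$. The contribution of all other pairs is nonnegative, and it vanishes for large $k$ in the admissible case. Since $\xi\to0$, both claims follow from the portmanteau theorem.
\end{proof}

\subsection{The possible curves} \label{sec4-3}

\begin{proof}[Proof of Theorem \ref{main} a)]
Let $\rho^*=\inf\{\rho\in(0,1):\psi(\rho)=\rho\}$, with $\rho^*=1$ if this set is empty.

\smallskip
{\em Case 1: $\rho^*=0$.} Take any $a\in(0,1)$ in Sec.~\ref{sec4-2}, and let $x\in I$. Choose $\varphi$ with $\varphi(2x)>0$. Then choose $\rho$ with $\psi(\rho)=\rho$, so small that $(\varphi,2\rho)$ is admissible. By Lemma \ref{pop} b) and (\ref{up}),
\[
L_k(\varphi,\rho/2)=o\big(L_k(\varphi,2\rho)\big)=o(1).
\]
By (\ref{low}), $x\notin\supp\mu$. Hence $\mu$ puts mass $1/2$ on each of the points $1\pm a$.

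Suppose that $\psi(a)<a$, and take $\eps$ from Lemma \ref{pop} a). Choose $\varphi$ with $\varphi(2)=1$ such that $(\varphi,a-\eps)$ is admissible. By (\ref{up}), $L_k(\varphi,a+\eps)=O(L_k(\varphi,a-\eps))=o(1)$. But (\ref{low}) gives $\liminf L_k(\varphi,a+\eps)\ge1/2$. This contradiction shows that $\psi=\psi_{-\infty}$.

\smallskip
{\em Case 2: $\rho^*>0$.} Let $w$ be as in Lemma \ref{pop} c), and let $\Pi$ be the symmetric measure on $(-\rho^*,\rho^*)$ with $\Pi([-\rho,\rho])=w(\rho)$. Since $w>0$, we have $0\in\supp\Pi$. Take any $a<\rho^*$ in Sec.~\ref{sec4-2}. For $\rho<\rho^*$,
\[
L_k(\varphi,\rho)=(w(\rho)+o(1))\,L_k(\varphi,\rho^*/2).
\]
Applying (\ref{up}) with a small $\rho$, we see that $L_k(\varphi,\rho^*/2)$ is bounded for each $\varphi$. Along a further subsequence, it therefore converges to $\int\varphi\,d\nu$ for all $\varphi$, where $\nu$ is a locally finite measure on $2I$. Since $w$ is continuous, Lemma \ref{tilt} gives $\int_{|r|\le\rho}\varphi(s)\,d(\mu\otimes\mu)=w(\rho)\int\varphi\,d\nu$ for all admissible $(\varphi,\rho)$. By symmetry,
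\begin{align}\label{indep}
\mu(dx)\,\mu(dy)=\nu(ds)\,\Pi(dr)\qquad\text{on }I^2 .
\end{align}
Moreover, (\ref{low}) with $\rho\in(a,\rho^*)$ shows that $\mu*\mu\le w(\rho)\,\nu$ on $2I$.

Let $K=\supp\mu$. If $x$ and $y$ are distinct points of $K$, then $x+y\in\supp\nu$. As $0\in\supp\Pi$, (\ref{indep}) shows that $(x+y)/2\in K$. So $K$ is a closed interval, and it contains the mean 1.

If $w$ is constant on $(0,\rho^*)$, then $\psi=0$ there by (\ref{ode}). Continuity of $\psi$ forces $\rho^*=1$, so $\psi=\psi_\infty$. In this case, $\Pi$ is concentrated at 0, and (\ref{indep}) gives $K=\{1\}$.

Otherwise, let $a$ be so close to $\rho^*$ that $\supp\Pi$ contains a point $r_1\in(0,a)$. Since $2\in\supp\nu$, we get $1\pm r_1\in K$. So $K$ is nondegenerate, and by (\ref{indep}), $\supp\Pi$ contains a neighbourhood of 0. Using (\ref{indep}) once more, we see that every point of $K\cap I$ is interior to $K$. Thus $K=\bar I$. Now Prop.~\ref{lukacs} in Appendix \ref{appendix} shows that
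\begin{align}\label{mu}
\mu(dx)=Cx^{\alpha-1}e^{\lambda x}dx\qquad\text{on }I
\end{align}
for some real $\alpha,\lambda$ and $C>0$, and that $w$ is proportional to $w_\alpha$ on $(0,a)$. The latter property determines $\alpha$, which therefore depends neither on $a$ nor on the sequence $d_k$. By (\ref{ode}), $\psi=\psi_\alpha$ on $(0,\rho^*)$. As $\psi_\alpha(\rho)<\rho$ on $(0,1)$, continuity again forces $\rho^*=1$.
\end{proof}

\subsection{From the curve to the tail} \label{sec4-4}

So far, the tilt $\theta_k$ depends on the scale $d_k$. It remains to compare the tilts at different scales.

\begin{proof}[Proof of Theorem \ref{main} b)]
Now $\rho^*=1$, and we may take any $a\in(3/4,1)$. Replace $\theta_k$ by $\theta_k-\lambda/d_k$, with $\lambda$ from (\ref{mu}). We see that every sequence $d_k\to\infty$ has a subsequence along which
\begin{align}\label{vague}
C_k\,U_{\theta_k}(d_k\,\cdot\,)\to x^{\alpha-1}dx\qquad\text{vaguely on }I,
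\end{align}
for suitable real $\theta_k$ and $C_k>0$.

Let $m(d,\theta)$ be the mean of the normalized restriction of $U_\theta(d\,\cdot\,)$ to $[1/4,1/2]$. Let $m_0(h)$ be the corresponding mean for $x^{\alpha-1}e^{hx}dx$. For large $d$, these are continuous and strictly increasing functions of $\theta$ and $h$, and there is a unique $\theta(d)$ with $m(d,\theta(d))=m_0(0)$. If $c_k\in[1,2]$ and $c_k\to c$, then (\ref{vague}) implies
\[
m(c_kd_k,\theta_k+h/d_k)\to m_0(ch)\qquad\text{for every real }h .
\]
By monotonicity,
\begin{align}\label{theta}
\theta(c_kd_k)-\theta_k=o(1/d_k).
\end{align}
This holds in particular for $c_k=1$. Since the original sequence was arbitrary, we conclude that
\[
\sup_{1\le c\le2}|\theta(cd)-\theta(d)|=o(1/d).
\]
Summation over the points $2^jd$, $j\ge0$, shows that $\theta(d)$ has a finite limit $\beta$, and that $\theta(d)-\beta=o(1/d)$. By (\ref{theta}), we may therefore replace $\theta_k$ by $\beta$ in (\ref{vague}). As $a$ can be taken arbitrarily close to 1, this proves (\ref{inttail}).

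If we had $\beta\le0$, then
\[
\frac{F((2x,4x])}{F((x,2x])}\ge\frac{U_\beta((2x,4x])}{U_\beta((x,2x])}\to2^\alpha,
\]
which contradicts rapid variation. So $\beta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} c)]
For finite $\alpha$, (\ref{inttail}) shows that $U_\beta((2^j,2^{j+1}])$ grows at most geometrically in $j$. Hence $\Ex e^{tX}<\infty$ for $t<\beta$.

Now let $\psi=\psi_\infty$, and take $a=0.9$. We saw in Case 2 that every limit $\mu$ is the point mass at 1. Put $J_d=(0.8d,1.2d]$. The intervals $J_{2d/3}$, $J_d$ and $J_{3d/2}$ are adjacent and lie in $dI$. So for every large $d$, there is a $\theta$ for which $J_d$ has larger $U_\theta$-measure than each of its two neighbours.

The ratio $U_\theta(J_{3d/2})/U_\theta(J_d)$ increases strictly in $\theta$, from $0$ to $\infty$. Let $t(d)$ be the value of $\theta$ at which it equals 1. We have just shown that $t(2d/3)<t(d)$ for large $d$. Also, $t(d)>0$ for large $d$ by rapid variation. Fix a large $d_0$, and put $t=t(d_0)$ and $d_j=(3/2)^jd_0$. Then $U_t(J_{d_j})$ is nonincreasing in $j$, and therefore $\Ex e^{tX/2}<\infty$.
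\end{proof}

\section{A new estimator of the shape parameter} \label{sec5}

For a gamma tail, inverting $\alpha\mapsto\psi_\alpha(\rho)$ at $G_n(\rho)$ gives a consistent estimator of $\alpha$. Theorem \ref{stable} shows, however, that the truncation imposed by the sample is noisy. It is better to truncate deliberately. Let $T_n$ be the mean of $|R_{ij}|$ over all pairs with
\[
X_i\vee X_j<M_n<X_i+X_j\qquad\text{and}\qquad|R_{ij}|\le1/2 ,
\]
and define $\hat\alpha_n$ by $\psi_{\hat\alpha_n}(1/2)=T_n$. Put $\hat\alpha_n=0$ if there is no such pair or no real solution. The map $\alpha\mapsto\psi_\alpha(1/2)$ is a smooth bijection from $\mathbb{R}$ onto $(0,1/2)$. Its derivative is a covariance of $r$ and $\log(1-r^2)$, and hence negative.

Fix $\gamma,L>0$ and a compact set $\Theta\subset\mathbb{R}\times(0,\infty)^2$. Let $\mathcal F$ be the class of all densities on $(0,\infty)$ such that
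\[
f(x)=Cx^{\alpha-1}e^{-\beta x}\big(1+\delta(x)\big),\qquad|\delta(x)|\le Lx^{-\gamma},\qquad x\ge1,
\]
for some $(\alpha,\beta,C)\in\Theta$. We assume that $\Theta$ has an interior point for which $\int_1^\infty Cx^{\alpha-1}e^{-\beta x}dx<1$.

\begin{theorem}\label{minimax}
There are constants $0<c_1<c_2<\infty$ such that
\[
\sup_{f\in\mathcal F}P_f\big(|\hat\alpha_n-\alpha|>c_2(\log n)^{-\gamma}\big)\to0,
\]
whereas every sequence of estimators $\tilde\alpha_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{f\in\mathcal F}P_f\big(|\tilde\alpha_n-\alpha|>c_1(\log n)^{-\gamma}\big)\ge1/2 .
\]
\end{theorem}

Since $\hat\alpha_n$ does not depend on $\gamma$, $L$ or $\Theta$, it attains the optimal rate in all these classes simultaneously.

\begin{proof}
All estimates for the upper bound are uniform over $\mathcal F$. With probability tending to one, $\beta M_n/\log n\in[0.9,1.1]$. Condition on $M_n=d$ in this range. The other $n-1$ observations are then i.i.d.\ with the law of $X$ given $X<d$.

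Let $B=\{s>d,\ |r|\le1/2\}$. On $B$, both coordinates exceed $d/4$. So the density of $(S,R)$ on $B$ is
\[
C^2\,(s/2)^{2\alpha-1}e^{-\beta s}\,(1-r^2)^{\alpha-1}\big(1+O(d^{-\gamma})\big).
\]
Consequently, $P(B)=e^{-\beta d}d^{O(1)}$ and $\Ex[\,|R|\mid B\,]=\psi_\alpha(1/2)+O(d^{-\gamma})$. The same two statements hold for $B'=B\cap\{x\vee y<d\}$, because $s\ge4d/3$ on $B\setminus B'$.

Now $T_n$ is a ratio of two $U$-statistics with the kernels $|r|\ind_{B'}$ and $\ind_{B'}$. For both, $h_1=O(\Fb(d/4))$. By (\ref{var}), their variances divided by $P(B')^2$ are at most a constant multiple of
\[
\frac{\Fb(d/4)}{nP(B')}+\frac1{n^2P(B')}\le\Big(\frac{e^{3\beta d/4}}n+\frac{e^{\beta d}}{n^2}\Big)d^{O(1)}=O(n^{-1/6}).
\]
The upper bound follows from Chebyshev's inequality.

For the lower bound, we use a two-point argument, as \cite{HW:1984} did for Pareto tails. Let $f_0\in\mathcal F$ have $\delta=0$ and the interior parameter $(\alpha,\beta,C)$ described above. Put $b=2\beta^{-1}\log n$ and $\eta=L\gamma b^{-\gamma}$. Define $f_1(x)=f_0(x)\min\{1,(b/x)^\eta\}$ for $x\ge1$, and add the removed mass to $f_0$ on $(0,1)$. Then $f_1$ has the parameter $(\alpha-\eta,\beta,Cb^\eta)$, which lies in $\Theta$ for large $n$. Its remainder satisfies
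\[
|\delta_1(x)|=1-\min\{1,(x/b)^\eta\}\le\eta\log^+(b/x)\le\frac\eta\gamma\Big(\frac bx\Big)^\gamma=Lx^{-\gamma}.
\]
So $f_1\in\mathcal F$. The total variation distance between the two laws of the sample is at most $n\int_b^\infty f_0\to0$. Hence, under at least one of them, any estimator has an error of $\eta/2$ or more with probability at least $1/2-o(1)$.
\end{proof}

\appendix
\section{A local version of Lukacs' theorem} \label{appendix}

For positive continuous densities, the following result reduces to the Olkin--Baker functional equation \citep{BA:1976}. The main work is to show that such a density exists. As before, $I=(1-a,1+a)$ with $0<a<1$.

\begin{proposition}\label{lukacs}
Let $\mu$ be a finite measure on $I$ with full support. Let $\nu$ be a locally finite measure on $2I$, and $\Pi$ a finite measure on $(-a,a)$. If (\ref{indep}) holds, then $\mu$ has a density proportional to $x^{\alpha-1}e^{\lambda x}$ for some real $\alpha$ and $\lambda$, and $\Pi$ has a density proportional to $(1-r^2)^{\alpha-1}$.
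\end{proposition}

\begin{proof}
Let $J=[1-a/4,1+a/4]$. For $0<\eps<a/4$, put $q(\eps)=\inf_{x\in J}\mu([x-\eps,x+\eps])$. Then $q(\eps)>0$ because $\mu$ has full support, and $q(\eps)=O(\eps)$ because $\mu$ is finite. For $x\in J$, the interval $2x-J$ lies in $I$, and its $\mu$-measure is bounded below by a constant $c>0$. By (\ref{indep}),
\[
\nu([2x-\eps,2x+\eps])\,\Pi((-a,a))\ge\int_{2x-J}\mu([2x-y-\eps,2x-y+\eps])\,\mu(dy)\ge c\,q(\eps).
\]
The set $\{|s-2x|\le\eps,\ |r|\le\eps/4\}$ is contained in $[x-\eps,x+\eps]^2$. Taking the infimum over $x\in J$, we get
\[
q(\eps)^2\ge c'\,q(\eps)\,\Pi([-\eps/4,\eps/4])
\]
with $c'>0$. Thus $\Pi([-\eps,\eps])=O(\eps)$. By (\ref{indep}), for every compact interval $J'\subset I$,
\[
\mu\otimes\mu\big(x,y\in J',\ |x-y|\le\eps\big)=O(\eps).
\]
This says that the convolutions of $\mu|_{J'}$ with $\eps^{-1}\ind_{[0,\eps]}$ are bounded in $L^2$. Therefore, $\mu$ has a locally square integrable density $p$.

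In the coordinates $(s,r)$, the measure $\mu\otimes\mu$ has the density
\[
\Phi(s,r)=\frac s2\;p\Big(\frac{s(1+r)}2\Big)\,p\Big(\frac{s(1-r)}2\Big).
\]
Translations and dilations act continuously on $L^2$. So the integral of $\Phi$ over a small $r$-interval around 0 is continuous in $s$, and its integral over a small $s$-interval around 2 is continuous in $r$. By (\ref{indep}), $\nu$ and $\Pi$ have continuous densities $\nu'$ and $\Pi'$, which are locally proportional to these integrals. Hence $p(x)p(y)$ agrees almost everywhere with a continuous function. We may thus take $p$ continuous, and then $\Phi(s,r)=\nu'(s)\Pi'(r)$ everywhere on $I^2$.

The set $\{p>0\}$ is open and dense. So the integral representing $\nu'(s)$ is positive for every $s$. The identity $xp(x)^2=\nu'(2x)\Pi'(0)$ now shows first that $\Pi'(0)>0$, and then that $p>0$ on $I$.

Take logarithms in $\Phi=\nu'\Pi'$, and apply $x\partial_x+y\partial_y$ in the sense of distributions. This operator annihilates functions of $r$. With $v(x)=x(\log p)'(x)$, we find that $v(x)+v(y)$ depends only on $x+y$. Applying $\partial_x-\partial_y$ gives $v'(x)=v'(y)$. Hence $v(x)=\alpha-1+\lambda x$ for some real $\alpha$ and $\lambda$, and $p$ has the stated form. The form of $\Pi'$ follows on setting $s=2$.
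\end{proof}

\end{document}
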